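# The value of an unknown prior in FDR control for composite nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control of the false discovery rate (FDR) for composite nulls is often proved by assuming that the parameters are sampled from an unknown prior. We determine what this assumption is worth when the observations are independent. Any procedure for $n$ nulls that controls the FDR under every prior can be converted into a randomized procedure for $N=O(n\min\{\sqrt S,n\})$ nulls that controls it, at the same level, for fixed parameters. The power is nearly preserved under every prior for which the expected number of false nulls among $n$ is large compared with $\ln n$. Here $S$ bounds the total mass of the upper envelopes of the null and non-null densities. For $L$ null distributions and one unknown alternative, $S=L+1$ will do. When $\sqrt S$ is large compared with $\ln n$, the order of $N$ is optimal in the worst case over models. It stays optimal up to a logarithmic factor if all false nulls share one distribution. If the power need only be matched at one given marginal distribution, then $N=O(n)$ suffices in every dominated model.

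## 1. Introduction

FDR control for composite nulls can be understood in two ways. In the first, each observation has its own fixed distribution, and the bound must hold whatever these distributions are. The BH procedure applied to maximum $p$-values gives this guarantee [2, 3]. In the second, the distributions are sampled independently from a prior, as in the random-effects model [12], and the FDR is averaged over that sampling.

Chi [5] adopted the second view but left the prior unknown. He observed that the null part of the mixture is dominated by the marginal distribution of the data, and used this constraint to compute smaller $p$-values by linear programming. The gain in power was substantial. This raises a question about the premise itself. Does the existence of a prior, about which nothing is known, allow discoveries that cannot be made with fixed parameters?

We answer the question for all procedures at once. The value of the premise is measured by the factor by which the number of nulls must grow, if the same level and nearly the same power are to be reached without it. Provided there are many more than $\ln n$ false nulls, the factor is at most of order
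$$
\min\{\sqrt S,\,n\},
$$
where $S$ is an effective number of distributions, defined in (1.1). For $\sqrt S$ large compared with $\ln n$, this order is attained.

Existing optimality results have a different scope. Nie and Wu [17] find the limiting optimum in a two-group model. Gao and Roquain [10] obtain optimality within a class of adaptive BH procedures. Liu and Lin [16] give asymptotic FDR control and minimax error estimates for union nulls. To our knowledge, the two notions of FDR control have not been compared for arbitrary procedures and finite $n$.

Section 2 gives the conversion. It treats the original procedure as a black box and allows infinitely many null distributions. The idea that fixed parameters act like a sample from their empirical distribution comes from compound decision theory [14]. It is quantified by finite de Finetti theorems [7, 13, 20]. These settle the behavior of a single subsample. The difficulty is to combine subsamples, because a union of rejection sets need not control the FDR. Averaging e-values [19] keeps the control, but by itself gives no guarantee on power. We give a way of combining that keeps both.

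Section 3 shows that the conversion cannot be improved in order. The example is related to the finding of Garg et al. [11] that collision tests of uniformity fail for non-identical samples. A second argument covers the setting of [5], where all false nulls have one distribution. It uses moment matching, in the manner of lower bounds for support size [22].

Section 4 shows that the factor comes from having to perform well under many marginal distributions simultaneously. At any one of them, a constant factor suffices. The reason is that every procedure has a *mirror*, which is a bounded function whose sum over the data bounds the false discoveries in expectation. Special functions of this kind underlie the methods in [1, 6, 21], and a related signed statistic is used in [16]. Ignatiadis et al. [15] represent every FDR procedure by compound e-values, which are valid in the same model as the procedure. A mirror instead turns validity near one mixture into validity for all fixed parameters.

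Section 5 discusses limitations. The proofs are in the Appendix.

### 1.1 Assumptions and notation

All distributions have densities with respect to a $\sigma$-finite measure on a space $\mathcal X$. Densities are written in lower case, and $M(f)=\int f\,dM$. A *model* consists of a family $\mathcal F$ of null distributions and a family $\mathcal G$ of distributions under false nulls. We call $\mathcal G$ *unrestricted* if it contains every distribution with a density.

Let $\mathcal C_0$ and $\mathcal C_1$ be the convex cones generated by $\mathcal F$ and $\mathcal G$, closed in total variation. A *mixture* is a pair $(M_0,M_1)\in\mathcal C_0\times\mathcal C_1$ whose *marginal* $Q=M_0+M_1$ is a probability measure. Under a mixture, the observations and their truth values are iid, with
$$
P(H_i\text{ true},\,X_i\in\cdot\,)=M_0,\qquad P(H_i\text{ false},\,X_i\in\cdot\,)=M_1 .
$$
We write $a=M_1(\mathcal X)$ and $G=M_1/a$. The model of [5] has $M_0=(1-a)\int F_\theta\,\nu(d\theta)$ and unrestricted $\mathcal G$.

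A *configuration* fixes the set $\mathcal N$ of true nulls. It has independent $X_i\sim P_i$, with $P_i\in\mathcal F$ for $i\in\mathcal N$ and $P_i\in\mathcal G$ otherwise. If there are $N$ nulls, its *empirical mixture* is $(N^{-1}\sum_{i\in\mathcal N}P_i,\ N^{-1}\sum_{i\notin\mathcal N}P_i)$. Its *envelope mass* is
$$
\int\max_{i\in\mathcal N}p_i+\int\max_{i\notin\mathcal N}p_i, \tag{1.1}
$$
where an empty maximum is 0.

Procedures may be randomized. Let $\mathcal R$ be the set of rejected nulls, $R=|\mathcal R|$, and $V$ the number of rejected true nulls. Then
$$
\mathrm{FDP}=\frac V{R\vee1},\qquad \mathrm{FDR}=E[\mathrm{FDP}],\qquad
\mathrm{Pow}=\frac{E[R-V]}{E[\text{number of false nulls}]}.
$$
Statements about power assume $a>0$. Fix $\alpha\in(0,1)$. A procedure is *prior-valid* if $\mathrm{FDR}\le\alpha$ under every mixture. It is *valid* if this holds under every configuration. By conditioning and continuity, valid procedures are prior-valid.

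## 2. Testing based on subsamples

### 2.1 Outlines

We first summarize a procedure by functions of one observation. Let $Y_1,\dots,Y_n$ be independent, and let $Q$ be the average of their distributions. Let $\mathcal R\subset\{1,\dots,n\}$ be the output of a procedure applied to them. With $I$ an independent uniform index, put
$$
\pi_k=P(R=k),\qquad \beta_k(y)=P(I\in\mathcal R,\ R=k\mid Y_I=y),
$$
$$
\beta=\sum_{k=1}^n\beta_k,\qquad \psi=\sum_{k=1}^n\frac nk\,\beta_k . \tag{2.1}
$$
Thus $\beta$ determines the power and $\psi$ determines the FDR. Note that $Q(\beta_k)=k\pi_k/n$. For $k\ge1$ with $\pi_k>0$, define
$$
\phi_k=\min\{\beta_k/\pi_k,\,1\},\qquad \ell_k=1-\frac nk\,Q(\phi_k)\in[0,1]. \tag{2.2}
$$
Set $\phi_k=\ell_k=0$ if $\pi_k=0$. The truncation in (2.2) costs little, because one observation carries little information about $R$.

**Lemma 2.1.** *We have $\sum_{k\ge1}\pi_k(n/k)\phi_k\le\psi$. Also, there is $\xi\ge0$ with $Q(\xi^2)\le 8\ln(n+1)/n$ such that*
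$$
\sum_{k\ge1}\pi_k\phi_k(1-\ell_k)\ge\beta-\xi\qquad Q\text{-a.e.}
$$

Both of our constructions end with the following rule for $N$ nulls. Its last step is a randomization of the type studied in [23].

**Procedure 2.1.** The input consists of probabilities $\pi_0,\dots,\pi_n$, numbers $\phi_{k,i}\in[0,1]$ and a number $B>0$.

1. Draw $k$ according to $\pi$. If $k=0$, accept all nulls.
2. Put each $i\le N$ in a set $\mathcal T$ independently with probability $\phi_{k,i}$.
3. With probability $\min\{1,\ n|\mathcal T|/(kNB)\}$, reject the nulls in $\mathcal T$. Otherwise accept all nulls. □

The factor $|\mathcal T|$ in step 3 cancels the denominator of the FDP. Hence, given the input and the truth values,
$$
E[\mathrm{FDP}]\le\frac1{NB}\sum_{i\in\mathcal N}\sum_{k\ge1}\pi_k\frac nk\,\phi_{k,i}. \tag{2.3}
$$

### 2.2 Construction using a random partition

Let $\delta$ be a procedure for $n$ nulls, and let $N\ge2n$ be a multiple of $n$. Given $S\in[1,\infty]$, put
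$$
\tau=\frac nN\min\{\sqrt S,\,n\}.
$$

**Procedure 2.2.** Split $\{1,\dots,N\}$ uniformly at random into $n$ labeled blocks of equal size. Hold the data and the blocks fixed. Let $Y_l$ be uniform on block $l$, independently over $l$, and consider $\delta$ applied to the *batch* $(X_{Y_1},\dots,X_{Y_n})$. Compute (2.1) and (2.2) for these $Y_l$, so that $Q$ is uniform on $\{1,\dots,N\}$. Run Procedure 2.1 with $\phi_{k,i}=\phi_k(i)$ and $B=1+\tau/\alpha$. □

Denote this procedure by $\delta'$. Apart from $\delta$, it uses only $\alpha$ and $S$.

**Theorem 2.1.**

*1) Under every configuration with envelope mass at most $S$,*
$$
\mathrm{FDR}(\delta')\le\alpha\,\frac{\mathrm{FDR}(\delta)+\tau}{\alpha+\tau},
$$
*where $\mathrm{FDR}(\delta)$ is evaluated under the empirical mixture. In particular, $\mathrm{FDR}(\delta')\le\alpha$ if $\delta$ is prior-valid.*

*2) Under every mixture,*
$$
\mathrm{Pow}(\delta')\ge\mathrm{Pow}(\delta)-\frac{3\tau}\alpha-\frac12\sqrt{\frac nN}-\sqrt{\frac{8\ln(n+1)}{an}}. \tag{2.4}
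$$
*The same bound holds under every configuration with envelope mass at most $S$, with $a$ and $\mathrm{Pow}(\delta)$ taken from the empirical mixture.*

**Example 2.1.** In the setting of [5], there are $L$ null distributions and one unknown $G$. One can take $S=L+1$, so a factor of order $\sqrt L$ removes the prior.

For the infinite family $N(\theta,1)$, $|\theta|\le A$, the envelope has mass $1+2A/\sqrt{2\pi}$. If these are the null distributions and there is one unknown $G$, a factor of order $\sqrt{1+A}$ suffices. The same is true if null and non-null means all vary freely in $[-A,A]$.

With $S=\infty$, Procedure 2.2 is valid in any model in which $\delta$ is prior-valid, and $N$ of order $n^2$ suffices. □

Some term that does not vanish as $N\to\infty$ is needed in (2.4), because of the criticality phenomenon [4]. Let $n\ge2$, $\mathcal F=\{\mathrm{Unif}(0,1)\}$, $G=\mathrm{Unif}(0,\alpha/n)$ and $a=\alpha/n$. The Bonferroni procedure for $n$ nulls has power 1. However, every null has posterior probability at least $1/3$ of being true. A prior-valid procedure for $N$ nulls therefore has $P(R>0)\le3\alpha$, and its power is at most $3\alpha+o(1)$ as $N\to\infty$.

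## 3. Lower bounds on the number of nulls

Suppose each observation is either 0 or a pair $(j,s)$, where $j\in\{1,\dots,d\}$ is a group and $s=\pm1$ is a sign. Let $F_0$ be the point mass at 0, and let $F_j$ be uniform on $\{(j,1),(j,-1)\}$. Take $\mathcal F=\{F_0,\dots,F_d\}$. Let $\mathcal G_d$ consist of the distributions on pairs that charge at most one sign in each group.

Under any prior, about $\sqrt d$ nonzero observations from true nulls will produce opposite signs in some group. If no such conflict is seen, most nonzero observations must come from false nulls. With fixed parameters this inference fails, since the true nulls may each occupy a group alone.

**Theorem 3.1.** *Let $\epsilon\in(0,1)$. There are $c,C,d_0>0$, depending only on $\alpha$ and $\epsilon$, such that the following holds for $d\ge d_0$ and $n\ge C\sqrt d$. Put $a=C\sqrt d/n$, and consider the mixtures $((1-a)F_0,\,aG)$ with $G\in\mathcal G_d$.*

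*1) Some procedure for $n$ nulls is prior-valid for unrestricted $\mathcal G$ and has power at least $1-\epsilon$ under all these mixtures.*

*2) Let $N\le cn\sqrt d$. Suppose a procedure for $N$ nulls has $\mathrm{FDR}\le\alpha$ under every configuration whose false nulls have point masses in $\mathcal G_d$ as distributions. Then its power is at most $\alpha+\epsilon$ under one of these mixtures.*

*3) Let $N\le cn\sqrt d/\ln d$. The same conclusion holds if instead $\mathrm{FDR}\le\alpha$ under every configuration whose false nulls share one distribution in $\mathcal G_d$.*

Power $\alpha$ is attained by ignoring the data and rejecting everything with probability $\alpha$. The contrast is therefore between nearly full power and nearly trivial power.

To combine the two theorems, fix $0<\epsilon<(1-\alpha)/3$. Let $\kappa(n,S)$ be the least integer $\kappa\ge2$ with the following property. For every model, every prior-valid $\delta$ for $n$ nulls and every multiple $N\ge\kappa n$ of $n$, some procedure for $N$ nulls has

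- $\mathrm{FDR}\le\alpha$ under all configurations with envelope mass at most $S$;
- power at least $\mathrm{Pow}(\delta)-\epsilon$ under all mixtures with $an\ge32\epsilon^{-2}\ln(n+1)$.

Define $\kappa_1(n,S)$ in the same way, using only configurations whose false nulls share one distribution.

**Corollary 3.1.** *Let $m=\min\{\sqrt S,n\}$. There are $c',C'>0$, depending only on $\alpha$ and $\epsilon$, such that $\kappa_1\le\kappa\le C'm$. If $m\ge C'\ln(n+1)$, then also*
$$
\kappa\ge c'm,\qquad \kappa_1\ge c'm/\ln m .
$$

## 4. Testing based on mirror functions

In Theorem 3.1 the unfavorable $G$ depends on the procedure. We now show that no single marginal can produce such a gap.

Fix a marginal $Q$ and a procedure $\delta$ for $n$ nulls. Compute (2.1) and (2.2) for $Y_l$ iid from $Q$. We define $\beta_k(x)$ at every $x$ by placing $x$ in a uniformly chosen position and sampling the other entries from $Q$. A bounded function $w$ is a *mirror* for $\delta$ at $Q$ if
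$$
F(w)\ge F(\psi)\quad\text{for all }F\in\mathcal F,\qquad G(w)\ge0\quad\text{for all }G\in\mathcal G .
$$
Then $M_0(\psi)\le Q(w)$ for every mixture with marginal $Q$. Thus a mirror is a feasible point for the dual of a constrained maximization of the kind used in [5].

**Procedure 4.1.** Given a mirror $w$ and $b>0$, use whichever of the following applies:
$$
\hat V=b+\sum_{i=1}^Nw(X_i)\qquad\text{if }0\le w\le b, \tag{4.1}
$$
$$
\hat V=2b+\Big(\sum_{i=1}^N\big[w(X_i)+w(X_i)^2/b\big]\Big)_+\qquad\text{if }|w|\le b/2. \tag{4.2}
$$
Run Procedure 2.1 with $\phi_{k,i}=\phi_k(X_i)$ and $B=\hat V/(\alpha N)$. □

**Proposition 4.1.** *Procedure 4.1 is valid for every $N$.*

No bound on the envelope mass is needed here, and $Q$ need not describe the data. For the procedure to have power, however, it needs a mirror that is not too large. Let $h^2(M,M')=\int(\sqrt m-\sqrt{m'})^2$ for finite measures $M$ and $M'$.

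**Assumption A.** The FDR of $\delta$ is at most $\alpha$ under every mixture whose marginal $Q'$ satisfies $h^2(Q',Q)\le1/n$.

This is weaker than prior-validity.

**Theorem 4.1.** *Suppose Assumption A holds.*

*1) If $\mathcal G$ is unrestricted, there is a mirror with $0\le w\le b=en\alpha$ and $Q(w)\le\alpha$.*

*2) For any $\mathcal G$ and any $\epsilon\in(0,1]$, there is a mirror with $|w|\le b/2$ and $Q(w+2w^2/b)\le(1+\epsilon)\alpha$, where $b=400n/\epsilon$.*

The proof of part 2 uses the duality between Hellinger bounds and linear statistics that is familiar from functional estimation [8, 18].

**Theorem 4.2.** *Suppose Assumption A holds. For every $N$ there is a valid procedure $\delta'$ for $N$ nulls, depending on $Q$, such that under every mixture with marginal $Q$,*
$$
\mathrm{Pow}(\delta')\ge\mathrm{Pow}(\delta)-C_0\sqrt{\frac nN}-\sqrt{\frac{8\ln(n+1)}{an}} .
$$
*One can take $C_0=4$ if $\mathcal G$ is unrestricted, and $C_0=81/\sqrt\alpha$ in general.*

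**Example 4.1.** The constant $e$ in Theorem 4.1 cannot be replaced by a smaller absolute constant. On $\mathcal X=\{0,1\}$, let the single null distribution give mass $t=1/(e(n-1)\alpha)<1$ to 0. Let $\delta$ reject everything if all observations equal 1, and nothing otherwise. If the fraction of true nulls is $z$, its FDR is at most $z(1-zt)^{n-1}\le\alpha$.

Let $Q$ be the point mass at 1, so that $\psi(1)=1$. A mirror with $Q(w)\le\alpha$ must have $w(0)\ge(1-t)(1-\alpha)/t$. This is $(1-\alpha-o(1))\,en\alpha$ as $n\to\infty$, and $\alpha$ may be taken arbitrarily small. □

## 5. Discussion

For a fixed finite null family with one unknown alternative, or for bounded normal means, the unknown prior is worth at most a constant factor in the number of nulls. In rich models it can be worth as much as squaring that number. Both statements concern problems with many more than $\ln n$ false nulls. Section 3 shows how the larger gain arises: a prior lets evidence from repeated groups be extended to groups seen only once.

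The results have several limits. They compare $N$ nulls with $n<N$ nulls, and do not assert equal power at equal size. Corollary 3.1 concerns the worst case over models, so a particular model may allow a cheaper conversion. For $\kappa_1$ a logarithmic gap remains, and we do not know whether the logarithm in (2.4) is needed. Finally, the procedures are randomized, and we have not addressed the efficient computation of (2.1).

## Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** The first claim follows from $\pi_k\phi_k\le\beta_k$. For the second, terms with $\pi_k=0$ vanish $Q$-a.e. and are omitted. Let $g_k(y)=P(R=k\mid Y_I=y)$ and
$$
D_k=g_k\ln(g_k/\pi_k)-g_k+\pi_k\ge0 .
$$
Write $\mathrm{MI}$ for mutual information. Since $I$ is independent of $(R,Y_1,\dots,Y_n)$ and the $Y_l$ are independent,
$$
\sum_{k\ge0}Q(D_k)=\mathrm{MI}(R;Y_I)\le\frac1n\sum_l\mathrm{MI}(R;Y_l)\le\frac{\mathrm{MI}(R;Y_1,\dots,Y_n)}n\le\frac{\ln(n+1)}n .
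$$
For $x\ge\pi$, the function $x\ln(x/\pi)-x+\pi$ is increasing and at least $(x-\pi)^2/(2x)$. As $\beta_k\le g_k$, it follows that $(\beta_k-\pi_k)_+^2\le2\beta_kD_k$.

Put $\xi_1=\sum_k(\beta_k-\pi_k)_+$ and $\xi_2=\sum_k\beta_k\ell_k$. Then
$$
\sum_k\pi_k\phi_k(1-\ell_k)\ge\beta-\xi_1-\xi_2 .
$$
By the Cauchy–Schwarz inequality and $\beta\le1$, we have $\xi_1^2\le2\sum_kD_k$ and $\xi_2^2\le\sum_k\beta_k\ell_k^2$. Also $\ell_k=Q((\beta_k-\pi_k)_+)/Q(\beta_k)$, so the same inequality gives $Q(\beta_k)\ell_k^2\le2Q(D_k)$. Hence $Q(\xi_1^2)$ and $Q(\xi_2^2)$ are both at most $2\ln(n+1)/n$. Take $\xi=\xi_1+\xi_2$. □

**Lemma A.1.** *Let $k\ge1$ and $\ell\in[0,1]$. Let $Z$ be a sum of independent Bernoulli variables with $EZ=(1-\ell)kN/n$. For any random variables $Z'\ge Z$ and $B>0$,*
$$
E\min\Big\{1,\frac{nZ'}{kNB}\Big\}\ge1-\ell-\frac12\sqrt{\frac nN}-E(B-1)_+ .
$$

**Proof.** The variable $A=nZ/(kN)$ has mean $1-\ell$ and variance at most $n/N$. Hence $E(1-A)_+\le\ell+\frac12E|A-EA|\le\ell+\frac12\sqrt{n/N}$. Now use $\min\{1,A/B\}\ge1-(1-A)_+-(B-1)_+$. □

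The next lemma is Stam's argument [20], applied to densities. See [13] for related bounds.

**Lemma A.2.** *Let $N\ge2n$, and let $P_1,\dots,P_N$ have average $\bar P$ and satisfy $\int\max_ip_i\le S$. Draw $n$ indices without replacement, and one observation from each corresponding $P_i$. The law of the resulting vector is within $\tau$ of $\bar P^{\,n}$ in total variation.*

**Proof.** Coupling with sampling with replacement gives the bound $n^2/(2N)$.

For the other bound, let $\bar P_j$ be the average of the distributions that remain after $j$ draws. By the chain rule and convexity, the Kullback–Leibler divergence from $\bar P^{\,n}$ is at most
$$
\sum_{j<n}E\,\mathrm{KL}(\bar P_j\|\bar P)\le\sum_{j<n}E\chi^2(\bar P_j\|\bar P).
$$
The variance formula for sampling without replacement gives
$$
E\chi^2(\bar P_j\|\bar P)=\frac j{(N-1)(N-j)}\Big(\int\frac{N^{-1}\sum_ip_i^2}{\bar p}-1\Big)\le\frac{jS}{(N-1)(N-j)} .
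$$
The sum over $j<n$ is at most $Sn^2/N^2$. Pinsker's inequality finishes the proof. □

**Proof of Theorem 2.1.** Given the blocks, each index belongs to the batch with probability $n/N$. Unconditionally, $(Y_1,\dots,Y_n)$ is a uniform sample without replacement.

1) Given the data and the blocks, $N^{-1}\sum_{i\in\mathcal N}\psi(i)$ is the expected FDP of $\delta$ on the batch. By (2.3) and Lemma 2.1, $\mathrm{FDR}(\delta')$ is at most $1/B$ times the unconditional expected FDP on the batch.

Apply Lemma A.2 to the pairs formed by each $X_i$ and its truth value. For these pairs the envelope integral is (1.1). The expected FDP on the batch is therefore at most $\mathrm{FDR}(\delta)+\tau$, which proves the claim.

2) Condition on the data, the truth values and the blocks. Given $k$ and $i\in\mathcal T$, the variable $|\mathcal T|$ dominates a sum of independent Bernoulli variables with mean $NQ(\phi_k)=(1-\ell_k)kN/n$. By Lemmas A.1 and 2.1, $H_i$ is rejected with probability at least
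$$
\beta(i)-\xi(i)-\tfrac12\sqrt{n/N}-\tau/\alpha .
$$
Sum over the false nulls, take expectations and divide by $aN$. By the Cauchy–Schwarz inequality, the contribution of $\xi$ is at most
$$
\frac1{aN}\sqrt{aN\cdot E\textstyle\sum_i\xi(i)^2}\le\sqrt{\frac{8\ln(n+1)}{an}} .
$$
Under a mixture the batch is an iid sample, so the contribution of $\beta$ equals $\mathrm{Pow}(\delta)$.

Under a configuration, $E\beta(i)$ is the probability that $\delta$ rejects $H_i$ when $X_i$ has a uniform position and the other indices are drawn without replacement from the remaining $N-1$. Apply Lemma A.2 with $n-1$ and $N-1$. The average of the remaining distributions is within $1/N$ of $\bar P$ in total variation. So the law of the other entries is within $\tau+n/N\le2\tau$ of $\bar P^{\,n-1}$. The contribution of $\beta$ is therefore at least $\mathrm{Pow}(\delta)-2\tau$. In both cases (2.4) follows. □

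### A.2 Proofs for Section 3

**Proof of Theorem 3.1.**

1) Put $g=\lceil\sqrt{2d}\rceil+1$, $J=\lceil3\ln(1/\alpha)\rceil$ and $r=\lceil gJ/\alpha\rceil$. Let $\delta$ reject all nulls with nonzero observations if there are at least $r$ of them and no group shows both signs. Otherwise it rejects nothing.

Under any mixture, condition on the set of true nulls with nonzero observations. Their groups are iid, and their signs are fair and independent. If there are fewer than $gJ$ of them, then $\mathrm{FDP}\le gJ/r\le\alpha$.

Otherwise form $J$ disjoint sets of $g$ of them. By Maclaurin's inequality, the probability that $g$ iid groups are distinct is largest for the uniform distribution. It is thus at most $e^{-g(g-1)/(2d)}\le e^{-1}$. So each set is free of conflicting signs with probability at most $(1+e^{-1})/2<e^{-1/3}$. The sets are independent, and $\delta$ rejects with probability at most $e^{-J/3}\le\alpha$. Hence $\delta$ is prior-valid.

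Choose $C$ so that $an=C\sqrt d\ge2r$ for all $d$. Under the stated mixtures no conflict occurs. By Chebyshev's inequality, the power is at least $P(\mathrm{Bin}(n,a)\ge r)\ge1-4/(an)$. This exceeds $1-\epsilon$ for large $d$.

2) Draw independent fair signs $s_j$, and let $G$ be uniform on $\{(j,s_j):j\le d\}$. Sample $N$ observations from the mixture. Condition on which are nonzero and on their groups. Let $t$ be the number of nonzero observations, and let $O$ be the number of these that share their group with another.

The data have the same conditional law if we regard each observation alone in its group $j$ as a true null from $F_j$. The other $O$ observations remain false nulls. Given the signs of their groups, this is a configuration of the stated kind.

Let $U$ be the number of rejected observations that are alone in their groups. In this configuration $\mathrm{FDP}\ge U/(U+O)\ge U/t$ whenever $U>0$. So the conditional mean of $U$ is at most $\alpha t$. The power under the original mixture, averaged over the signs, is therefore at most
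$$
\frac{\alpha Et+EO}{aN}\le\alpha+\frac{aN}d .
$$
This is at most $\alpha+\epsilon$ when $c\le\epsilon/C$.

3) Put
$$
\gamma=\frac\epsilon4,\qquad K=\lceil\log_2(d/\gamma)\rceil,\qquad\Lambda=\frac K{4e},\qquad\eta=\frac{\gamma\Lambda}{4K^2}.
$$
Since $\eta$ has order $1/\ln d$, we can choose $d_0$ and $c$ so that
$$
d\eta\ge8/\gamma,\qquad aN\le\gamma d\eta/8. \tag{A.1}
$$

*A signed measure.* Let $f$ be a polynomial of degree at most $K$. Markov's inequality for polynomials states that $|f'|\le(2K^2/\Lambda)\max_{[0,\Lambda]}|f|$ on $[0,\Lambda]$. Thus $f$ varies by at most $(\gamma/2)\max_{[0,\Lambda]}|f|$ on $[0,\eta]$. It follows that $\max_{[0,\Lambda]}|f|\le2\max_{[\eta,\Lambda]}|f|$, and then that $|f(0)-f(\eta)|\le\gamma\max_{[\eta,\Lambda]}|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[\eta,\Lambda]$, of norm at most $\gamma$, such that
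$$
f(0)=f(\eta)+\sigma(f)\qquad\text{whenever }\deg f\le K. \tag{A.2}
$$
Taking $f=1$ shows that each of $\sigma_\pm$ has mass at most $\gamma/2$.

*Two experiments.* Each experiment generates a collection of points, independently over groups.

- In experiment I, group $j$ receives a fair sign $s_j$, a rate $\lambda_j$, and a Poisson$(\lambda_j)$ number of copies of $(j,s_j)$. On $[\eta,\Lambda]$ the rate has law $\frac\eta{2\lambda}(\Delta_\eta+\sigma_+)(d\lambda)$, where $\Delta_\eta$ is the point mass at $\eta$. The remaining probability goes to rate 0.
- In experiment II, with probability $\eta/2$ the group receives exactly one *null point*, drawn from $F_j$. Otherwise it receives *Poisson points* as above. The rates in $[\eta,\Lambda]$ now have unconditional law $\frac\eta{2\lambda}\sigma_-(d\lambda)$, and the remaining probability goes to rate 0.

The masses specified add up to less than 1 in both cases. For $k\ge1$, the $k$th factorial moments of the count in a group are
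$$
\tfrac\eta2\big[\eta^{k-1}+\sigma_+(\lambda^{k-1})\big]\qquad\text{and}\qquad\tfrac\eta2\big[\mathbf 1\{k=1\}+\sigma_-(\lambda^{k-1})\big].
$$
By (A.2) they agree for $k\le K+1$. For larger $k$ both lie in $[0,\Lambda^k]$. Expand the generating functions of the counts in powers of $z-1$. This shows that the $\ell_1$ distance between the two count distributions is at most
$$
\sum_{k>K}\frac{(2\Lambda)^k}{k!}\le\sum_{k>K}2^{-k}\le\frac\gamma d .
$$
In both experiments, each nonempty group shows a single fair sign. So the two collections are within $\gamma$ in total variation.

*Applying the procedure.* Fix an integer $1\le t\le\min\{N,d\eta/4\}$. If the collection has at least $t$ points, sample $t$ of them without replacement. Place them in random positions of a vector of length $N$, and fill the rest with zeros. Let $\Phi$ be the fraction of the $t$ points that the procedure rejects. Set $\Phi=1$ if there are fewer than $t$ points.

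In experiment II, let $W_0$ and $W_1$ count the null points and the Poisson points. Then $W_0\sim\mathrm{Bin}(d,\eta/2)$ and $EW_1\le\gamma d\eta/4$. By Chebyshev's inequality and (A.1), $P(W_0<d\eta/4)\le\gamma$.

Condition on the groups that have null points, on the rates and signs of the other groups, and on $W_1$. Listed in random order, the Poisson points are then iid from one member of $\mathcal G_d$. Condition also on which list entries are sampled and where they are placed. The vector now follows a configuration of the stated kind.

As in part 2, the number of rejected null points is at most $t\cdot\mathrm{FDP}$. The expected fraction of Poisson points in the sample is $W_1/(W_0+W_1)$. Therefore
$$
E_{\rm II}\Phi\le\gamma+\alpha+\frac{4EW_1}{d\eta}\le\alpha+2\gamma,\qquad\text{and so}\qquad E_{\rm I}\Phi\le\alpha+3\gamma .
$$

In experiment I, let $G\in\mathcal G_d$ give $(j,s_j)$ mass proportional to $\lambda_j$. Choose $G\in\mathcal G_d$ arbitrarily if all rates vanish. Let $\Phi_t(G)$ be the expected fraction rejected when $t$ iid points from $G$ are placed as above. Given the rates, the signs and the total count, the points are iid from $G$. Hence $E\Phi_t(G)\le E_{\rm I}\Phi$.

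The power under $((1-a)F_0,aG)$ is the mean of $\Phi_T(G)$ over an independent $T\sim1+\mathrm{Bin}(N-1,a)$. By (A.1), $P(T>d\eta/4)\le4(1+aN)/(d\eta)\le\gamma$. The power averaged over $G$ is thus at most $\alpha+4\gamma=\alpha+\epsilon$. □

**Proof of Corollary 3.1.** For the mixtures considered, the last term of (2.4) is at most $\epsilon/2$. The other two losses add up to at most $\epsilon/2$ once $N/n\ge\max\{12m/(\alpha\epsilon),\,4/\epsilon^2\}$. This gives the upper bound.

For the lower bounds, apply Theorem 3.1 with $d=\lfloor\min\{(S-1)/3,\ n^2/C^2\}\rfloor$. If $C'$ is large enough, then $d$ has order $m^2$, $d\ge d_0$, and $an=C\sqrt d\ge32\epsilon^{-2}\ln(n+1)$. The configurations in parts 2 and 3 have envelope mass at most $3d+1\le S$. Since $1-2\epsilon>\alpha+\epsilon$, we get $\kappa>c\sqrt d$ and $\kappa_1>c\sqrt d/\ln d$. □

### A.3 Proofs for Section 4

**Proof of Proposition 4.1.** By (2.3) and Lemma 2.1, it suffices to show that $\sum_{i\in\mathcal N}E[\psi(X_i)/\hat V]\le1$. Write $w_i=w(X_i)$.

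For (4.1), independence and the mirror property give, for $i\in\mathcal N$,
$$
E\frac{\psi(X_i)}{\hat V}\le E\frac{\psi(X_i)}{b+\sum_{j\ne i}w_j}\le E\frac{w_i}{b+\sum_{j\ne i}w_j}\le E\frac{w_i}{\sum_jw_j},
$$
with $0/0=0$. The sum over $i$ is at most 1.

For (4.2), let $u=w+w^2/b$, so that $-b/4\le u\le3b/4$. Since $1-x\ge e^{-x-x^2}$ for $|x|\le1/2$, we have $1-tw\ge e^{-tu}$ for $0\le t\le1/b$. Also $\sum_{j\ne i}u(X_j)\le s$, where $s=\hat V-b>0$. Hence
$$
\int_0^{1/b}\prod_{j\ne i}(1-tw_j)\,dt\ge\frac{1-e^{-s/b}}s\ge\frac1{s+b}=\frac1{\hat V}.
$$
Let $\mu_j=Ew_j$. Then $0\le\mu_j\le b/2$ for all $j$, and $E\psi(X_i)\le\mu_i$ for $i\in\mathcal N$. By independence,
$$
\sum_{i\in\mathcal N}E\frac{\psi(X_i)}{\hat V}\le\int_0^{1/b}\sum_{i=1}^N\mu_i\prod_{j\ne i}(1-t\mu_j)\,dt=1-\prod_{j=1}^N\Big(1-\frac{\mu_j}b\Big)\le1.\qquad\square
$$

We use the following minimax theorem [9]. Let $\mathcal W$ be compact and convex, and let $\mathcal C$ be convex. If a real function is convex and lower semicontinuous on $\mathcal W$ and concave on $\mathcal C$, then $\min_{\mathcal W}\sup_{\mathcal C}=\sup_{\mathcal C}\min_{\mathcal W}$. Below, $\mathcal W$ is a bounded order interval in $L^\infty$ with the weak\* topology.

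**Proof of Theorem 4.1.**

1) For $M\in\mathcal C_0$, of any mass, let $y=\int(m-q)_+$. We claim that
$$
M(\psi)\le\alpha+by. \tag{A.3}
$$
First suppose $ny\le1$. As $\mathcal G$ is unrestricted, $(M,(Q-M)_+)/(1+y)$ is a mixture. Its marginal satisfies $Q'\ge Q/(1+y)$, so
$$
h^2(Q',Q)\le2-2(1+y)^{-1/2}\le y\le1/n .
$$
Its FDR is $M(\psi')/(1+y)$, where $\psi'$ is defined like $\psi$ but with the other $n-1$ entries drawn from $Q'$. Since $\psi'\ge(1+y)^{1-n}\psi$, Assumption A gives
$$
M(\psi)\le\alpha(1+y)^n\le\alpha e^{ny}\le\alpha+by .
$$
If $ny>1$, put $t=1/(ny)$. Then $\int(tm-q)_+\le ty=1/n$, so the first case gives $tM(\psi)\le\alpha e$. That is, $M(\psi)\le by$. This proves (A.3).

Now $by=\max_{0\le w\le b}[M(w)-Q(w)]$. By (A.3) and the minimax theorem, a single $w$ with $0\le w\le b$ satisfies
$$
M(\psi)-M(w)+Q(w)\le\alpha\qquad\text{for all }M\in\mathcal C_0 .
$$
Taking $M=0$ gives $Q(w)\le\alpha$. Taking $M=tF$ with $t\to\infty$ gives $F(w)\ge F(\psi)$.

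2) For bounded $f\ge0$, the triangle inequality in $L^2$ gives
$$
\big|\sqrt{M(f)}-\sqrt{M'(f)}\big|\le\sqrt{\sup f}\;h(M,M'). \tag{A.4}
$$
Let $(M_0,M_1)$ be a mixture with marginal $Q'$. Let $h=h(Q',Q)$, and let $\rho=m_0/q'$, with $\rho=0$ where $q'=0$. The statistic
$$
E\Big[\sum_{i\in\mathcal R}\frac{\rho(X_i)}{R\vee1}\ \Big|\ X_1,\dots,X_n\Big]
$$
lies in $[0,1]$. Its mean under $Q'^{\,n}$ is the FDR under the mixture, and its mean under $Q^n$ is $Q(\rho\psi)$.

Since $h^2(Q'^{\,n},Q^n)\le nh^2$, Assumption A and (A.4) give $\sqrt{Q(\rho\psi)}\le\sqrt\alpha+\sqrt n\,h$ when $nh^2\le1$. The same bound is trivial when $nh^2>1$. As $\psi\le n$ and $M_0(\psi)=Q'(\rho\psi)$, a second use of (A.4) yields
$$
\sqrt{M_0(\psi)}\le\sqrt\alpha+2\sqrt n\,h. \tag{A.5}
$$

Now take any $(M_0,M_1)\in\mathcal C_0\times\mathcal C_1$. Put $M=M_0+M_1$, $z=M(\mathcal X)$ and $D=h(M,Q)$. If $z>0$, then $|\sqrt z-1|\le D$ and $\sqrt z\,h(M/z,Q)\le2D$. Applying (A.5) to the normalized pair gives $\sqrt{M_0(\psi)}\le\sqrt\alpha+5\sqrt n\,D$. This also holds if $z=0$. Therefore
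$$
M_0(\psi)\le(1+\epsilon)\alpha+\frac{50nD^2}\epsilon=(1+\epsilon)\alpha+\frac{bD^2}8 .
$$
The function $w=\frac b4\cdot\frac{m-q}{m+q}$, with $0/0=0$, satisfies $|w|\le b/2$ and
$$
M(w)-Q(w+2w^2/b)\ge\frac b8\int\frac{(m-q)^2}{m+q}\ge\frac{bD^2}8 .
$$
So for each pair in $\mathcal C_0\times\mathcal C_1$, some $w$ with $|w|\le b/2$ satisfies
$$
M_0(\psi)-M_0(w)-M_1(w)+Q(w+2w^2/b)\le(1+\epsilon)\alpha .
$$
The left side is affine in the pair. It is convex and weak\* lower semicontinuous in $w$, because $Q(w^2)=\sup_vQ(2vw-v^2)$ over bounded $v$. By the minimax theorem, one $w$ works for all pairs. Taking the pair to be zero gives the stated bound. Scaling each component gives the two mirror inequalities. □

**Proof of Theorem 4.2.** If $C_0\sqrt{n/N}\ge1$, the procedure that rejects nothing will do. Otherwise use Procedure 4.1 with a mirror from Theorem 4.1. It is valid by Proposition 4.1.

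Under a mixture with marginal $Q$, condition on $X_i=x$, on $k$ and on $i\in\mathcal T$. The other indices enter $\mathcal T$ independently with probability $Q(\phi_k)$. By Lemmas A.1 and 2.1, for $Q$-a.e. $x$,
$$
P(H_i\text{ is rejected}\mid X_i=x)\ge\beta(x)-\xi(x)-\tfrac12\sqrt{n/N}-E[(B-1)_+\mid X_i=x].
$$
Integrate with respect to $G$. We have $G(\beta)=\mathrm{Pow}(\delta)$. Since $G\le Q/a$, we also have $G(\xi)\le\sqrt{Q(\xi^2)/a}$. It remains to bound the last term uniformly in $x$.

If $\mathcal G$ is unrestricted, use (4.1). The sum $\sum_{j\ne i}w(X_j)$ has mean at most $\alpha N$ and variance at most $\alpha Nb$. The last term is therefore at most
$$
\frac{2b}{\alpha N}+\frac12\sqrt{\frac b{\alpha N}}=2e\,\frac nN+\frac{\sqrt e}2\sqrt{\frac nN}.
$$
This is less than $3\sqrt{n/N}$, because $\sqrt{n/N}<1/4$.

In general, use (4.2) with $\epsilon=40\sqrt{n/(\alpha N)}<1$. Let $u=w+w^2/b$, $T=\sum_{j\ne i}u(X_j)$ and $v=(N-1)Q(w^2)$. Then $ET\le(1+\epsilon)\alpha N-v/b$. Also $\mathrm{Var}\,T\le9v/4$, since $|u|\le3|w|/2$. Thus
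$$
(\hat V-\alpha N)_+\le\frac{11b}4+\epsilon\alpha N+(T-ET-v/b)_+ .
$$
The final summand vanishes almost surely if $v=0$. Otherwise the inequality $(y-c)_+\le y^2/(4c)$ bounds its mean by $9b/16$. Consequently
$$
E[(B-1)_+\mid X_i=x]\le\epsilon+\frac{4b}{\alpha N}=80\sqrt{\frac n{\alpha N}} .
$$
Adding $\frac12\sqrt{n/N}$ gives the stated constants. □
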